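# Worst-Case Throughput of Rateless Multicast Scheduling under a Budget of Channel Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast groups can be scheduled opportunistically only if their members report channel state information (CSI). We determine how much throughput an average of $B$ reports per slot can guarantee. The model is the downlink of Sun, Koksal, Kim and Shroff, with one of $n$ flows served per slot, independent fading and fixed multicast power. We consider long rateless-coded messages and known channel statistics. As $n,B\to\infty$ with $B\le n$, the attainable fraction of the full-CSI throughput region, in the worst case over fading laws and group sizes, is
$$(1+o(1))\,\frac{\ln(B\ln n)}{\ln n}.$$
Explicit networks show that no interactive protocol does better, and two feedback rounds attain the bound. In particular, blind multicast with unicast file repair is order-optimal for constant $B\ge1$, while a fraction $c\in(0,1)$ costs $n^{c+o(1)}$ reports. With a single round, $n^c$ reports guarantee only $1/\lceil 1/c\rceil+o(1)$, and this is tight when $1/c$ is not an integer.

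## I. Introduction

Opportunistic scheduling of unicast flows needs little feedback, because each user can tell whether its own channel is good. A multicast group is worth serving when many members have good channels at once, and no single member can observe this. Collecting CSI from all members causes feedback implosion.

Sun, Koksal, Kim and Shroff [1] avoid the problem by sending rateless-coded multicast packets blindly. They then improve throughput with a *combined delivery strategy*, in which the weaker members report CSI and complete each message through unicast file repair. They do not compare the resulting throughput region with what multicast CSI would allow. This leaves a natural question: how far can combined delivery be improved, and how many channel reports does the improvement require?

We answer this question asymptotically in the number $n$ of flows, in the worst case over fading laws and group sizes. Throughput is measured as a fraction of the full-CSI region in the limit of long messages. Our contributions are as follows.

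- We show that combined delivery, with a suitable user partition and one report per slot, guarantees a fraction of order $\ln\ln n/\ln n$. Blind multicast without repair can obtain as little as $1/n$.

- We construct networks in which no protocol with $B\ge 1$ reports per slot exceeds $(1+o(1))\ln(B\ln n)/\ln n$. *Even a polylogarithmic budget therefore improves the guarantee of combined delivery by at most a constant factor.*

- We match this bound with two feedback rounds whenever $B\to\infty$ and $B\le n$. The budget does not depend on the group sizes. The second round matters: with $n^{0.99}$ reports, the limiting fraction is $0.99$ for two rounds and $1/2$ for one.

As in [1], each slot serves one flow, there is no coding across flows, and users fade independently. Our constructions know the channel statistics and the target rates, which the queue-based algorithm of [1] does not need. The worst-case networks have very bursty channels, so a particular network may lose much less.

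## II. Related Work

For unicast traffic, Gesbert and Alouini [2] showed that threshold reporting retains most of the multiuser diversity gain. Throughput regions under partial or limited CSI were studied in [3], [4]. Opportunistic multicast was analyzed in [5], [6], without a worst-case tradeoff between reports and throughput.

Constant-feedback multicast protocols were developed in [7], [8]. They use anonymous feedback, in which simultaneous responses merge into one signal. We count every reporting user, as in [2], so our converse does not apply to that cost measure.

Several of our tools are classical. The factor $\ln n/\ln\ln n$ is familiar from balls in bins and from the best constant in Rosenthal's inequality [9]. Splitting a sum into small and exceptional terms follows [10], [11]. Our Lemma 2 is related to Hoffmann-Jørgensen's inequality [10], but it bounds the tail of a sum by the tail of the part that a cheap protocol reveals. Its proof uses exponential tilting and the van den Berg–Kesten–Reimer inequality [12].

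## III. System Model

### A. Downlink

A base station serves $U$ unicast users and $G$ multicast groups. Let $n=U+G$. Flow $g$ has $J(g)$ users, with $J(g)=1$ for a unicast flow.

User $j$ of flow $g$ has a channel state $h_{gj}$ and a possibly imperfect estimate $\hat h_{gj}$ that it can report. The pairs $(h_{gj},\hat h_{gj})$ take finitely many values, are independent across users, and are i.i.d. across slots. With $K$ symbols per slot and power $P$, the expected mutual information is
$$R_{gj}(P)=\mathbb E\{I(h_{gj},P)K\mid \hat h_{gj}\}\ge0 .$$

In each slot the base station selects one flow $s$. Multicast packets use power $P_{av}$. Unicast flows may use any power in a finite set $\mathcal P\ni P_{av}$, provided that the overall average is at most $P_{av}$.

### B. Feedback

Before selecting $s$, the base station runs $d$ feedback rounds. In each round, every user either stays silent or sends a *report* of arbitrary content. Its action may depend on its own estimate, on public coins, and on all earlier rounds. Silence and downlink signaling are free.

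A *scheme* consists of a feedback protocol and a rule for selecting the flow and the power. It has budget $B$ if the expected number of reports per slot is at most $B$. We write $d=\infty$ when any finite number of rounds is allowed.

### C. Throughput Regions

A scheme gives user $(g,j)$ mutual information at rate
$$r_{gj}=\mathbb E\{R_{gj}(P)1_{\{s=g\}}\}.$$
It *supports* $\boldsymbol\lambda$ if it meets the power constraint and $0\le\lambda_g\le\min_j r_{gj}$ for every $g$.

Under the decoding rule of [1], a message is decoded once the accumulated mutual information reaches its size. Hence $\min_jr_{gj}$ bounds the throughput of flow $g$. By the law of large numbers, rateless codes approach this bound as the message size grows. Acknowledgements and outdated CSI do not enlarge the set of supported rates, because the past is independent of the current channels and acts only as a coin.

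Let $\Gamma_d(B)$ be the set of vectors supported with $d$ rounds and budget $B$. Let $\Gamma^*$ be the corresponding set when all users report. Define
$$\phi_d(n,B)=\inf\ \sup\{\phi\le1:\ \phi\,\Gamma^*\subseteq\Gamma_d(B)\},$$
where the infimum is over all networks with $n$ flows. Throughout,
$$\ell=\ln n,\qquad b=\ln(B\ln n),$$
and asymptotic notation refers to $n\to\infty$, uniformly over networks.

## IV. Throughput Guarantee of Unicast File Repair

In combined delivery, a multicast session serves a set $\mathcal L_g$ consisting of the members with the highest mean rates. The other members complete the message in unicast slots. We allow $\mathcal L_g$ to be empty, and we choose the multicast slots independently of all CSI.

Repair can be essential. Suppose that each of $n$ groups has one member of constant rate 1 and one member whose rate is 1 with probability $p$ and 0 otherwise. The largest common throughput is $p/n$ with blind multicast and $(1-(1-p)^n)/n$ with full CSI. The ratio tends to $1/n$ as $p\to0$.

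**Theorem 1.** *For every network with $n$ flows, every $\boldsymbol\lambda\in\Gamma^*$ and every $B\ge1$, some one-round combined delivery scheme with budget $B$ supports $\phi\boldsymbol\lambda$, where*
$$\phi=\Big(\frac B{B+1}-o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

The proof is in Appendix A. Its main observation is that a scheduling decision carries at most $\ln n$ nats. Only a few users can therefore be far above their mean rates in a typical scheduled slot. Those users can be served one at a time, and the rest can be served blindly.

## V. Networks that Limit Every Scheme

Consider $n$ groups of $J$ users, with perfect estimates and one power level. Each user is ON (rate 1) or OFF (rate 0).

- In the **symmetric network**, each user is ON with probability $p=(\ell/n)^{1/J}$.
- In the **asymmetric network**, $J=m+1$. One user per group is ON with probability $1/\ell$. Each of the other $m$ users is ON with probability $p=(\ell^2/n)^{1/m}$.

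In both networks, a given group is entirely ON with probability $\ell/n$. Such a group almost always exists, but finding it is expensive.

**Theorem 2.**

*(a) Uniformly in $1\le B\le n$, we have $\phi_\infty(n,B)\le(1+o(1))\,b/\ell$.*

*(b) For fixed $c\in(0,1)$, we have $\phi_1(n,n^c)\le1/\lceil1/c\rceil+o(1)$.*

*Proof.* See Appendix B. ∎

Additional reports cannot improve the order in Theorem 1 if multicast stays blind and each repair packet serves one user. To see this, take the symmetric network with $J=\lfloor\ln(n/\ell)/\ln\ell\rfloor$. Then $Jp\le1$ for large $n$, so either kind of slot delivers expected total information at most 1. Full CSI delivers $(1-o(1))J$.

## VI. Feedback Control that Attains the Limit

### A. A Weighted Selection Problem

Give each user an independent, nonnegative, finitely valued *value* $X_{gj}$ that only it observes. Put
$$S_g=\sum_jX_{gj},\qquad S^*=\max_gS_g .$$
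Selecting flow $g$ earns the *reward* $S_g$, except that a unicast flow earns zero if its user has not reported.

**Lemma 1.** *Suppose that, for every such family of values, some $d$-round scheme with budget $B$ has expected reward at least $\phi\,\mathbb ES^*$. Then $\phi_d(n,B)\ge\phi$.*

*Proof.* Consider the vectors $(\mathbf r,\mathbb E\{P_{av}-P\})$ produced by $d$-round schemes with budget $B$. They form a polytope, since states and actions are finite and coins are public. Let $\mathbf r^*$ come from a full-CSI scheme that meets the power constraint. If no point of the polytope dominates $(\phi\mathbf r^*,0)$, some nonnegative weights $(\mathbf w,\nu)$ strictly separate the two.

Give a multicast user the value $w_{gj}R_{gj}(P_{av})$. Give a unicast user the value
$$\max_{P\in\mathcal P}\{w_{g1}R_{g1}(P)+\nu(P_{av}-P)\}\ge0 .$$
Then $\mathbb ES^*\ge\mathbf w\cdot\mathbf r^*$. Run the assumed scheme, using the maximizing power for a unicast user that has reported and $P_{av}$ otherwise. The weighted sum of its rates and power slack is at least $\phi\,\mathbf w\cdot\mathbf r^*$, which contradicts the separation. ∎

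### B. Reporting Algorithm

Let $n\ge3$, $0<\varepsilon\le1/2$ and $1\le t\le\ell$. Scale the values so that $\mathbb ES^*=1$, and set
$$\delta=\varepsilon^2/\ell,\qquad \eta=\varepsilon\delta,\qquad W=\varepsilon^{-2},\qquad H=\lceil W/\eta\rceil,\qquad \zeta=\varepsilon^3 .$$

**Reporting with Random Thresholds (RRT)**

- **Scores.** Let $m_{gj}=\mathbb E\{X_{gj}\mid X_{gj}<\delta\}$, taken as zero if the condition is impossible. The score of a user is
$$Z_{gj}=\min\{H,\lfloor(X_{gj}-m_{gj})/\eta\rfloor\}\,1_{\{X_{gj}\ge\delta\}}.$$
Put $m_g=\sum_jm_{gj}$ and $Z_g=\sum_jZ_{gj}$. Let $q_g$ be the probability that $g$ is the first maximizer of $m_g+\eta Z_g$.

- **Frequencies.** Within a flow $g$, write $p_{jx}=\Pr\{Z_{gj}=x\}$. For $1\le x\le H$, define
$$f(j,x)=\sum_{i:\ p_{ix}\le p_{jx}}p_{ix}.$$

- **First round.** Put
$$\beta_g=16H^5\zeta^{-2}(n/\zeta)^{1/t}(q_g+1/n).$$
Independently for each flow, draw a public threshold $Y_g$ from the levels $\beta_g,2\beta_g,\dots,2^{H-1}\beta_g$, with $\Pr\{Y_g\ge y\}=\beta_g/y$ at each level $y$. A user with positive score reports if $f(j,Z_{gj})\le Y_g$.

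- **Second round (optional).** If a member of a flow reported under this rule, all remaining members with positive scores report.

- **Scheduling.** In addition, every user with $X_{gj}>W$ reports in the first round. Each report contains the user's value. Select a flow that maximizes
$$\hat S_g=m_g+\sum_{j\text{ reported}}(X_{gj}-m_{gj}).$$

### C. Throughput Region

**Theorem 3.**

*(a) For each $\varepsilon>0$ there is a constant $C_\varepsilon\ge1$ with the following property. If $n\ge3$, $1\le t\le\ell$ and $B\ge C_\varepsilon\ell^8n^{1/t}$, then*
$$\phi_2(n,B)\ge(1-\varepsilon)/t .$$
*If $t$ is an integer, the same bound holds for $\phi_1(n,B)$.*

*(b) If $B\to\infty$ and $B$ is at most a fixed power of $\ell$, then $\phi_1(n,B)\ge(1-o(1))\,b/\ell$.*

Parts (a) and (b) are proved in Appendices C and E. The main difficulty in (a) is that a large sum may come from a few rare scores, from many common ones, or from a mixture. The next lemma, proved in Appendix D, handles all these cases. Let $\hat Z_g$ be the sum of the scores reported under the first-round threshold rule and, if used, the second round.

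**Lemma 2.** *Fix a flow $g$ and an integer $1\le u\le H$, and let $\sigma=\Pr\{\hat Z_g\ge u\}$. Then*
$$\Pr\{Z_g\ge tu\}\le\sigma+\big(16H^5\sigma/\beta_g\big)^t .$$
*This holds for real $t\ge1$ with two rounds, and for integer $t\ge1$ with one round.*

Theorems 2 and 3 together give the tradeoff.

**Corollary.** *If $B\to\infty$ and $B\le n$, then*
$$\phi_2(n,B)\sim\phi_\infty(n,B)\sim\frac{\ln(B\ln n)}{\ln n}.$$
*If $c\in(0,1)$ and $1/c$ is not an integer, then $\phi_1(n,n^c)\to1/\lceil1/c\rceil$.*

*Proof.* Theorem 2 gives the upper bounds. For the first lower bound, pass to a subsequence on which $b/\ln\ell$ is bounded or tends to infinity. In the first case, use Theorem 3(b). In the second, use Theorem 3(a) with $t=\ell/\ln(B/(C_\varepsilon\ell^8))\sim\ell/b$. For the last claim, take $t=\lceil1/c\rceil>1/c$. In both uses of (a), let $\varepsilon\downarrow0$. ∎

## VII. Conclusion

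We have determined the worst-case value of a budget of channel reports for scheduling many independently fading flows with long rateless codes. Unicast file repair raises the fraction from as little as $1/n$ to order $\ln\ln n/\ln n$, and no polylogarithmic budget improves this order. A constant fraction requires polynomially many reports in $n$, but the required number does not grow with the group sizes. Attaining the tradeoff without knowing the channel statistics remains open.

## Appendix A: Proof of Theorem 1

### A. User Partition

Fix a full-CSI scheme that supports $\boldsymbol\lambda$, and let $s^*$ be its decision. Ignore flows with $\lambda_g=0$. Put
$$\pi_g=\Pr\{s^*=g\},\qquad y_{gj}=\Pr\{s^*=g\mid\hat h_{gj}\},\qquad \mu_{gj}=\mathbb ER_{gj}(P_{av}).$$
Choose $e<\kappa_1<\kappa_2$. For each multicast group, let
$$\mathcal L_g=\{j:\mu_{gj}\ge\lambda_g/(\kappa_2\pi_g)\}.$$
Set $y'_{gj}=0$ for $j\in\mathcal L_g$, and $y'_{gj}=y_{gj}1_{\{y_{gj}>\kappa_1\pi_g\}}$ for the other members. For unicast users, set $y'_{g1}=y_{g1}$.

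Every member outside $\mathcal L_g$ satisfies
$$\mathbb E\{R_{gj}(P_{av})y'_{gj}\}\ge\lambda_g-\kappa_1\pi_g\mu_{gj}\ge(1-\kappa_1/\kappa_2)\lambda_g.\tag{1}$$

### B. Number of Reports

Given $s^*=g$, the CSI vector has density at most $1/\pi_g$ with respect to its product law. Its relative entropy is therefore at most $\ln(1/\pi_g)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies.

The marginal densities are $y_{gj}/\pi_g$. The function $z\ln z-z+1$ is nonnegative, and it is at least $z(\ln\kappa_1-1)$ for $z>\kappa_1$. Thus each multicast group satisfies
$$(\ln\kappa_1-1)\sum_j\mathbb Ey'_{gj}\le\pi_g\ln(1/\pi_g).$$
Summing over groups and adding the unicast users gives
$$\sum_{g,j}\mathbb Ey'_{gj}\le N:=1+\frac{\ell}{\ln\kappa_1-1}.$$

### C. Scheduling

Use public coins to divide the slots into blind multicast slots and repair slots. Let $\theta=\min\{1,B/N\}$. In a repair slot, users report independently with probabilities $\theta y'_{gj}$, and one reporter is picked uniformly. This respects the budget.

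By Jensen's inequality, a reporter is picked with probability at least $1/(1+\theta N)$. This probability does not depend on its own CSI. Discard picks at random so that it equals $1/(1+\theta N)$ for every user.

For a unicast flow, draw the power from its conditional law in the full-CSI scheme, given $\hat h_{g1}$ and $s^*=g$. Use $P_{av}$ in all other cases. The expected excess of power over $P_{av}$ is then a positive multiple of that in the full-CSI scheme, so the power constraint holds.

By (1), a repair slot gives each repair or unicast user expected information at least
$$\frac{(1-\kappa_1/\kappa_2)\lambda_g}{N+1/\theta}.$$
A fraction $\phi\kappa_2\pi_g$ of blind slots gives every member of $\mathcal L_g$ rate at least $\phi\lambda_g$. Hence $\phi\boldsymbol\lambda$ is supported when
$$\frac1\phi=\kappa_2+\frac{N+\max\{1,N/B\}}{1-\kappa_1/\kappa_2}.$$
For large $n$, take $\kappa_1=\ell/(\ln\ell)^3$ and $\kappa_2=\ell/(\ln\ell)^2$. The right side becomes $(1+1/B+o(1))\,\ell/\ln\ell$. ∎

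## Appendix B: Proof of Theorem 2

In both networks, some group is entirely ON with probability at least $1-1/n$. By symmetry, full CSI supports the common rate $(1-1/n)/n$. Let $N_s$ be the number of ON users in the selected group. A scheme that supports $\phi$ times this rate must satisfy
$$\mathbb EN_s=\sum_{g,j}r_{gj}\ge\phi J(1-1/n).\tag{2}$$
For the parameters used below, all ON probabilities are at most $1/2$ when $n$ is large.

Fix the coins. Process the rounds in order, and the users within each round one at a time. Given the earlier rounds, a user's action is a function of its state. *Expose* the state the first time this function is nonconstant.

The transcript and the selected group are functions of the exposed states. Unexposed states therefore retain their original independent laws.

When a state is exposed, at least one of its two values causes a report. The conditional probability of a report is thus at least that of being ON. Let $N'_g$ count the exposed ON users of group $g$. Averaging over the coins gives
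$$\sum_g\mathbb EN'_g\le B.\tag{3}$$

**(a)** Use the symmetric network and fix an integer $k\ge1$. When the first ON user of group $g$ is exposed, let $T$ be the number of ON users among its unexposed members. Then
$$(N'_g-k)^+\le(T+1-k)^+\le\binom Tk,$$
and the conditional mean of the last term is at most $(Jp)^k$. By (3), the expected number of groups with an exposed ON user is at most $B$. Unexposed users contribute at most $Jp$ to $\mathbb EN_s$. Therefore
$$\mathbb EN_s\le k+Jp+B(Jp)^k.\tag{4}$$

It suffices to consider sequences along which $b/\ell$ tends to some $c\in[0,1]$.

- If $c=0$, take $k=1$ and $J=\lfloor\ln(n/\ell)/b\rfloor\sim\ell/b$. Then $p\le1/(B\ell)$ and $BJp\le1/b\to0$. Equations (2) and (4) give $\phi\le(1+o(1))b/\ell$.
- If $0<c<1$, fix integers $k<J$ with $k/J>c$. Then $Jp\to0$ and $B(Jp)^k\to0$, so $\phi\le k/J+o(1)$. Let $k/J\downarrow c$.
- If $c=1$, use $\phi\le1$.

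**(b)** Use the asymmetric network with $m=\lceil1/c\rceil-1$. With one round, the exposed set is determined by the coins.

Two exposed users of one group are both ON with probability $p$ times the ON probability of the likelier one. Each user belongs to at most $m$ such pairs. By (3),
$$\sum_g\mathbb E\binom{N'_g}2\le mpB .$$
Since $z\le1+\binom z2$ for nonnegative integers $z$,
$$\mathbb EN_s\le1+mpB+mp+1/\ell .$$
For $B=n^c$ this is $1+o(1)$, because $c<1/m$. Now (2) gives the claim. ∎

## Appendix C: Proof of Theorem 3(a)

We analyze RRT and apply Lemma 1. We will use the standard bound
$$\mathbb E\max_iV_i\le\theta^{-1}\ln\sum_i\mathbb Ee^{\theta V_i},\qquad\theta>0.\tag{5}$$

### A. Number of Reports

Since $\mathbb ES_g\le1$, each flow satisfies
$$\sum_j\Pr\{Z_{gj}>0\}\le1/\delta\le H.\tag{6}$$
For fixed $x$ and $y$, the probabilities $p_{jx}$ with $f(j,x)\le y$ sum to at most $y$. Also $\mathbb EY_g\le H\beta_g$. The threshold rule thus costs at most $H^2\beta_g$ reports in expectation. By independence and (6), the second round costs at most $H$ times this amount.

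Let $X^*=\max_{g,j}X_{gj}$. Since $\Pr\{X^*>W\}\le1/4$, independence gives $\sum_{g,j}\Pr\{X_{gj}>W\}\le\ln(4/3)<1$. The total cost is at most
$$1+2H^3\sum_g\beta_g\le1+64H^8\zeta^{-3}n^{1/t}\le C_\varepsilon\ell^8n^{1/t}.$$

### B. Large and Small Values

Put
$$V=\min\{S^*,W\}+(X^*-W)^+=\max\{\min\{S^*,W\},X^*\}.$$
Reveal the users one at a time, and stop if the partial sum of some flow exceeds $1/\varepsilon$. Stopping has probability at most $\varepsilon$. Upon stopping, the largest flow sum $S'$ over the unrevealed users has conditional mean at most 1.

If $S^*\le W$, then $S^*=V$. Otherwise stopping occurs and
$$S^*\le1/\varepsilon+X^*+S'\le(1+\varepsilon)V+S'.$$
Taking expectations gives
$$\mathbb EV\ge1-2\varepsilon.\tag{7}$$

Next, let $\xi_g=\sum_j(X_{gj}-m_{gj})1_{\{X_{gj}<\delta\}}$. Its terms are independent, centered and bounded by $\delta$, with total variance at most $\delta$. Hence $\mathbb Ee^{\theta\xi_g}\le e^{\theta^2\delta}$ for $0\le\theta\le1/\delta$. Applying (5) to $0,\xi_1,\dots,\xi_n$ with $\theta=\varepsilon/\delta$ gives $\mathbb E\max_g\xi_g^+\le3\varepsilon$.

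Let $A=\max_g(m_g+\eta Z_g)$. If a score is capped at $H$, then $A\ge W$. Otherwise, rounding loses at most $\eta\le\varepsilon X_{gj}$ for each user with $X_{gj}\ge\delta$, so $S_g\le A+\varepsilon S_g+\xi_g$. Consequently,
$$\mathbb E\min\{A,W\}\ge\mathbb E\min\{S^*,W\}-4\varepsilon.\tag{8}$$

### C. Comparison of Tails

Let $\hat A=\max_g(m_g+\eta\hat Z_g)$. We claim that, for $0<v\le W$,
$$\Pr\{\hat A\ge v/t-\eta\}\ge\Pr\{A\ge v\}-2\zeta.\tag{9}$$

Put $u_g=\lfloor(v-m_g)/(t\eta)\rfloor\le H$ and $\sigma_g=\Pr\{\hat Z_g\ge u_g\}$. The events $\{\hat Z_g\ge u_g\}$ are independent, and each implies $\hat A\ge v/t-\eta$. If some $u_g\le0$, the claim is immediate. Otherwise, call $g$ *saturated* if $\sigma_g\ge q_g/\zeta^2$.

If the saturated flows have $\sum q_g\ge\zeta$, the left side of (9) is at least $1-e^{-1/\zeta}\ge1-\zeta$.

Suppose instead that their sum is less than $\zeta$. For each unsaturated flow, Lemma 2 and the choice of $\beta_g$ give
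$$\Pr\{m_g+\eta Z_g\ge v\}\le\sigma_g+\zeta/n .$$
The first maximizer in $A$ is saturated with probability less than $\zeta$. By independence,
$$\Pr\{A\ge v\}\le2\zeta+1-\prod_{g\text{ unsaturated}}(1-\sigma_g),$$
which proves (9).

Integrate (9) over $v\in(0,W]$. Since $t\eta\le\varepsilon$ and $\zeta W=\varepsilon$,
$$t\,\mathbb E\min\{\hat A,W\}\ge\mathbb E\min\{A,W\}-3\varepsilon.\tag{10}$$

### D. Expected Reward

The reports are determined by the coins and the variables $X_{gj}1_{\{X_{gj}\ge\delta\}}$. Given these, each $\xi_g$ has mean zero, so the conditional mean of $S_g$ is at least $\hat S_g$. A silent unicast flow has $\hat S_g<\delta$. The expected reward is therefore at least $\mathbb E\max_g\hat S_g-\delta$.

We have $\max_g\hat S_g\ge\hat A$, and $\max_g\hat S_g\ge X^*$ whenever $X^*>W$. Thus
$$\max_g\hat S_g\ge\min\{\hat A,W\}+(X^*-W)^+ .$$
By (7), (8), (10) and $t\delta\le\varepsilon$, the expected reward is at least $(1-10\varepsilon)/t$. Rescaling $\varepsilon$ completes the proof. ∎

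## Appendix D: Proof of Lemma 2

We drop the flow index. By (6), every frequency is at most $H$. Since $H\ge32\ell$ and $\beta\ge H/n$, the top level $2^{H-1}\beta$ is at least $H$.

### A. Sums that Are One Report Short

Fix a level $y$. For one round, let $Z^y$ be the sum of the positive scores with $f(j,Z_j)\le y$. For two rounds, let $Z^y=Z$. A subscript $-j$ omits user $j$ from a sum.

For $1\le x\le H$, let $F_{x,y}$ be the event that some user $j$ satisfies
$$y/2<f(j,x)\le y\qquad\text{and}\qquad Z^y_{-j}\ge u-x .$$
This places no condition on the actual score of $j$. Let $F=\bigcup_{x,y}F_{x,y}$. We claim that
$$\Pr\{F\}\le4H^4\sigma/\beta.\tag{11}$$

Fix $x$ and $y$. Let $\mathcal K=\{i:f(i,x)\le y\}$, and let $N$ count the users in $\mathcal K$ whose score is $x$. Put $D=\{N\ge1,\ Z^y\ge u\}$. If $D$ occurs and $Y\ge y$, then $\hat Z\ge u$. Hence $\Pr\{D\}\le\sigma y/\beta$.

Reveal the users in order until the revealed scores alone satisfy $D$. At that point, at most $u\le H$ users counted by $N$ have appeared. By (6), the expected number still to come is at most $H$. Therefore
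$$\mathbb E\{N1_D\}\le2H\sigma y/\beta.\tag{12}$$

On $F_{x,y}$, choose a user $j$ as in its definition. There is a set $T$ of at most $H-1$ other users whose contributions to $Z^y$ total at least $u-x$.

Consider the users $i\notin T$ with $p_{ix}\le p_{jx}$. They lie in $\mathcal K$ and include $j$. Removing $T$ deletes at most $(H-1)p_{jx}$ from the sum defining $f(j,x)$. Their probabilities $p_{ix}$ thus sum to at least $f(j,x)/H$, and
$$\sum_{i\in\mathcal K}p_{ix}1_{\{Z^y_{-i}\ge u-x\}}\ge\frac y{2H}\,1_{F_{x,y}} .$$
By independence, the left side has mean $\mathbb E\{N1_D\}$. Now (12) gives $\Pr\{F_{x,y}\}\le4H^2\sigma/\beta$. A union bound over the $H^2$ pairs $(x,y)$ proves (11).

### B. One Round

We use the following theorem [12]. On a finite product probability space, let $F_1\square F_2$ be the event that the values on two disjoint sets of coordinates force $F_1$ and $F_2$, respectively. Then $\Pr\{F_1\square F_2\}\le\Pr\{F_1\}\Pr\{F_2\}$. By induction, $t$ disjoint sets each force $F$ with probability at most $\Pr\{F\}^t$.

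Suppose that $Z\ge tu$. List the users with positive scores in increasing order of $f(j,Z_j)$. Let $k_i$ be the first position at which the running sum reaches $iu$, for $1\le i\le t$. Put $k_0=1$.

If the frequency at position $k_1$ is at most $\beta$, all users up to that position report. Then $\hat Z\ge u$, so this case has probability at most $\sigma$.

Otherwise, let $x_i$ be the score at position $k_i$. The users at positions $k_{i-1},\dots,k_i-1$ have total score at least $u-x_i$. Their frequencies are at most the one at $k_i$, which lies in $(y/2,y]$ for some level $y$. Their scores therefore force $F_{x_i,y}$, with the user at $k_i$ serving as $j$.

These $t$ sets, some possibly empty, are disjoint. This case has probability at most $\Pr\{F\}^t$, and (11) gives the result.

### C. Two Rounds

If some positive score has frequency at most $\beta$, then $\hat Z=Z$. Such outcomes contribute at most $\sigma$ to $\Pr\{Z\ge tu\}$. On all other outcomes $Z=Z'$, where
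$$Z'=\sum_jZ'_j,\qquad Z'_j=Z_j1_{\{Z_j>0,\ f(j,Z_j)>\beta\}}.$$

Assume that $\tau=\Pr\{Z'\ge tu\}>0$, and let $x_j^*$ be the largest possible value of $Z'_j$. We will find a user $j$ with $x_j^*\ge1$ and
$$\Pr\{Z'_{-j}\ge u-x_j^*\}\ge\frac{\tau^{1/t}}{4u}.\tag{13}$$
The event in (13) is contained in $F$. Thus (11) and (13) give $\tau\le(16H^5\sigma/\beta)^t$, as required.

If $Z'\ge u$ almost surely, (13) is immediate. Otherwise, $a=u-\frac12$ lies strictly between the extreme values of $Z'$. Choose $\theta\in\mathbb R$ so that $Z'$ has mean $a$ under the tilted law
$$dQ=e^{\theta Z'-\psi}\,d\Pr,\qquad\psi=\ln\mathbb Ee^{\theta Z'} .$$
The coordinates remain independent under $Q$. Since $Z'$ is an integer,
$$\frac14\le\frac12\mathbb E_Q|Z'-a|=\sum_j\operatorname{Cov}_Q\big(Z'_j,1_{\{Z'>a\}}\big).$$

Let $Z''_j$ be an independent copy of $Z'_j$ under $Q$, and let $D_j=\{Z'<a,\ Z'_{-j}\ge u-x_j^*\}$. By symmetrization, the $j$th covariance equals
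$$\mathbb E_Q\big\{(Z''_j-Z'_j)1_{\{Z'<a<Z'_{-j}+Z''_j\}}\big\}\le\mathbb E_Q\{Z'_j\}\,Q(D_j).$$
The means $\mathbb E_QZ'_j$ sum to $a<u$. Hence some $j$ with $x_j^*\ge1$ has $Q(D_j)\ge1/(4u)$.

If $\theta\le0$, the original law stochastically dominates $Q$ in each coordinate, and (13) follows. If $\theta>0$, then $\psi\ge0$, and on $D_j$,
$$\frac{d\Pr}{dQ}\ge e^{\psi-\theta u}\ge\big(e^{\psi-\theta tu}\big)^{1/t}\ge\tau^{1/t}.$$
The last step is Markov's inequality. This proves (13). ∎

## Appendix E: Proof of Theorem 3(b)

Fix $\varepsilon\in(0,1)$ and an integer $k_0\ge2$ with $b\le k_0\ln\ell$. Put $C=1+\ln(1/\varepsilon)$. Implicit constants may depend on $\varepsilon$ and $k_0$, and $n$ is large.

Scale the values so that the best one-round scheme with budget $B$ has expected reward $1-\varepsilon$. Then $\mathbb ES_g\le1$, since a scheme can always select $g$. Moreover:

$(*)$ No such scheme finds, with probability at least $1-e^{-C}$, a flow whose reported values total at least 1.

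We bound $\mathbb ES^*$ by splitting the values according to size.

**Values at least 1.** Their expected number is at most $C$. Otherwise, letting them report with a common probability that gives $C$ expected reports would violate $(*)$. All of them can therefore report within the budget. Picking one uniformly and applying Jensen's inequality shows that
$$\sum_{g,j}\mathbb E\{X_{gj}1_{\{X_{gj}\ge1\}}\}\le1+C .$$
We set these values to zero, which changes $\mathbb ES^*$ by $O(1)$.

**Intermediate values.** For $2\le k\le k_0$, call a value in $[1/k,1/(k-1))$ a *$k$-value*. Put
$$a_k=\big(2C(2k)^k/B\big)^{1/(k-1)}\le1 .$$
In each flow, sort the users by decreasing probability of having a $k$-value. Call the flow *$k$-exceptional* if these probabilities, excluding the first $k$, sum to at least $a_k$.

In such a flow, deal all the sorted users cyclically into $k$ teams. The probabilities in each team sum to at least $a_k/k$. Let users with $k$-values report independently, thinned so that each team sends $a_k/k$ reports in expectation. All $k$ teams report with probability at least $(a_k/(2k))^k$, and their values then total at least 1.

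Doing this in $\lceil C(2k/a_k)^k\rceil$ flows would cost at most $2C(2k)^ka_k^{1-k}=B$ reports and would violate $(*)$. Hence only $O(B^2)$ flows are exceptional for some $k$. All remaining values are below 1, so $\mathbb Ee^{S_g}\le e^{e-1}$. By (5), the expected maximum over exceptional flows is $O(b)$.

**The other flows.** For each $k$, delete the $k$-values of the first $k$ users. This changes each sum by at most $k_0^2$. Take $\theta=(1-\varepsilon)b$, so that $e^{\theta/k_0}\le\ell^{1-\varepsilon}$ and $e^\theta/B\le\ell^{1-\varepsilon}$. For $0\le x\le1/k_0$, convexity gives $e^{\theta x}-1\le k_0xe^{\theta/k_0}$. The remaining sum therefore satisfies
$$\ln\mathbb Ee^{\theta S_g}\le\sum_j\mathbb E\{e^{\theta X_{gj}}-1\}\le k_0e^{\theta/k_0}+\sum_{k=2}^{k_0}a_ke^{\theta/(k-1)}=O(\ell^{1-\varepsilon}).$$

Applying (5) and restoring the deleted terms gives
$$\mathbb ES^*\le\frac{\ell+O(\ell^{1-\varepsilon})}{(1-\varepsilon)b}+O(b)=\frac{(1+o(1))\,\ell}{(1-\varepsilon)b}.$$
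The best expected reward is thus at least $((1-\varepsilon)^2-o(1))(b/\ell)\,\mathbb ES^*$. Apply Lemma 1 and let $\varepsilon\downarrow0$. ∎
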